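# Near-Optimal Belief Function Projection for Abstract Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman's projection rule for abstract action models gives the exact lower probability of every event, but its output need not be a belief function. For finite frames, this paper gives a rule whose output always is one. Its lower expectation for any payoff in $[0,1]$ lies between $L^d$ and $L$, where $L$ is the exact lower expectation. Here $d=\min(r,n)$, $n$ is the number of poststates, and $r$ is the largest number of action contexts met by a focal element of the prestate belief. No belief function rule can guarantee an exponent below $\min(r,\lfloor n/2\rfloor)$. The rule's worst-case loss in total variation is exactly optimal when only $r$ is bounded. When only $n$ is bounded, both its worst-case loss and the optimum are $1-\Theta(\ln n/n)$. If $k$-monotone capacities are allowed instead, with $\ln n\ll k\ll n/\ln n$, the optimum is $1-(1+o(1))\sqrt{\ln(kn)/(2kn)}$.

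## 1 Introduction

A planner that works with abstract models must carry its ignorance from one action to the next. [Chrisman, 1992] proposed belief functions for this purpose and gave a closed-form rule for projecting them through an action. Two theorems support the rule: it excludes no distribution that can arise, and its bound on each single event is attained. From these he concluded that no projection into belief functions could do better. Both theorems hold for the set function that the rule computes, but that function need not be a belief function. The theorems also leave open how far an admitted distribution can be from those that can arise.

Later work has studied projection through convex geometry ([Ha et al., 1998]) and through exact recursions on lower expectations ([de Cooman et al., 2009]). When a belief function is wanted, the exact answer must in general be approximated from outside. This can be done heuristically ([Hall and Lawry, 2004]) or by linear programming ([Montes et al., 2018], [Montes et al., 2019]). The linear programs are the closest earlier work. They find an optimal approximation for a given instance, but I know of no earlier determination of how good the optimum is in the worst case. The question matters in practice: [Sangalli et al., 2025] find experimentally that belief function propagation often gives very wide bounds on larger frames.

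This paper gives a projection rule that stays within belief functions, satisfies a quantitative converse to Chrisman's first theorem, and is optimal or nearly so in the worst case. Frames are finite throughout. Section 2 shows what goes wrong with the original rule, and Section 3 defines the loss of a projection. Section 4 presents the new rule, whose main ingredient is a belief function defined by ratios of volumes. Section 5 proves limits that apply to every rule. Finally, Section 6 measures how much is gained by relaxing belief functions to $k$-monotone capacities.

## 2 Representation Problems

Let $m$ be the mass-assignment of the prestate belief, and let $Bel(\cdot|b)$ describe the outcome of the action from prestate $b$. Chrisman's rule computes

$$L(A)=\sum_B m(B)\min_{b\in B}Bel(A|b). \qquad (1)$$

Suppose that a robot drops a part down one of two chutes and has no idea which. The left chute feeds bins 1 and 2 with equal probability, and the right chute does the same for bins 3 and 4. Call a pair of bins *mixed* if it contains one bin from each side. Then (1) gives the value $1/2$ to the four mixed pairs and the four triples, and zero to all other proper subsets. The corresponding masses are $1/2$ on each mixed pair, $-1/2$ on each triple, and 1 on the whole frame.

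Keeping the negative masses does not preserve exactness. Suppose that a second action succeeds with probabilities $1,0,\frac12,\frac12$ from the four bins. The plan then succeeds with probability exactly $1/2$, while a second application of (1) returns $1/4$.

Nor is there a tightest belief function to use instead. If $Bel\le L$, every focal element must meet both $\{1,2\}$ and $\{3,4\}$. The belief of a mixed pair therefore equals its mass, so some mixed pair has belief at most $1/4$. Yet any chosen mixed pair can be given belief $1/2$, by dividing the mass equally between it and its complement.

It has long been known that lower envelopes need not be belief functions ([Walley, 1991]). The consequence for projection is that some loss is unavoidable, and rules have to be compared by how much they lose.

## 3 Modeling Action and Loss

A *capacity* on a finite frame $\Omega$ is a monotone set function $\ell$ with $\ell(\emptyset)=0$ and $\ell(\Omega)=1$. It is *$k$-monotone* if

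$$\sum_{E\subseteq D}(-1)^{|E|}\,\ell(A\setminus E)\ge0\quad\text{whenever }D\subseteq A\subseteq\Omega,\ 1\le|D|\le k. \qquad (2)$$

The sum is the total mass of the sets lying between $D$ and $A$. Belief functions are thus the capacities that satisfy (2) for every $k$, a case we denote by $k=\infty$.

A distribution $P$ is *consistent* with $\ell$ if $P(A)\ge\ell(A)$ for all $A$. Write $P\cdot f$ for the expectation of $f$, and $\ell(f)$ for its minimum over the consistent distributions. A *payoff* is a function $f:\Omega\to[0,1]$. We use two standard facts ([Chateauneuf and Jaffray, 1989]). A 2-monotone capacity has consistent distributions, and for every payoff

$$\ell(f)=\int_0^1\ell(\{f\ge t\})\,dt. \qquad (3)$$

A belief function with masses $m$ satisfies, for every real $f$,

$$Bel(f)=\sum_C m(C)\min_{a\in C}f(a). \qquad (4)$$

Equivalently, if $R$ is a random nonempty set with distribution $m$, then $Bel(A)=\Pr[R\subseteq A]$ and $Bel(f)=\mathbb E\min_R f$.

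A *projection problem* is specified as in [Chrisman, 1992]. The prestate belief has masses $m(B)$. The prestates are partitioned into *contexts*, and context $i$ carries a belief function $Bel_i$, with masses $m_i$, on the poststate frame $\Omega$. The *true projection* $\mathcal Q$ consists of all distributions

$$Q(a)=\sum_b P(a|b)P(b)$$

in which $P(b)$ is consistent with the prestate belief and each $P(\cdot|b)$ is consistent with the belief function of the context of $b$. Poststates that have probability zero throughout $\mathcal Q$ are deleted. Let $I(B)$ be the set of contexts that meet $B$, and put

$$n=|\Omega|,\qquad r=\max_{m(B)>0}|I(B)|.$$

We call $r$ the *spread* of the problem. The exact lower and upper expectations are $L(f)=\min_{Q\in\mathcal Q}Q\cdot f$ and $U(f)=\max_{Q\in\mathcal Q}Q\cdot f$, so that $U(1-f)=1-L(f)$. The following lemma is an instance of the usual recursion for lower expectations ([de Cooman et al., 2009]).

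**Lemma 1** *The set $\mathcal Q$ is compact and convex, and*

$$L(f)=\sum_B m(B)\min_{i\in I(B)}Bel_i(f), \qquad (5)$$

$$U(f)=\sum_B m(B)\max_{i\in I(B)}\sum_C m_i(C)\max_{a\in C}f(a). \qquad (6)$$

**Proof:** $\mathcal Q$ is a continuous image of a compact set. To mix two of its members with weights $t$ and $1-t$, mix their prestate distributions $P,P'$ with those weights, and mix their conditionals at $b$ in the proportion $tP(b):(1-t)P'(b)$. If both terms vanish, use either conditional. This proves convexity. For (5), minimize over each conditional separately and then apply (4) to the prestate belief. Equation (6) follows from $U(f)=-L(-f)$. □

On indicator functions, (5) reduces to (1).

A capacity $\ell$ is *sound* if $\ell(A)\le L(A)$ for all $A$, that is, if every member of $\mathcal Q$ is consistent with it. The *loss* of a sound capacity is

$$\mathrm{loss}(\ell)=\max_{f:\Omega\to[0,1]}\big(L(f)-\ell(f)\big). \qquad (7)$$

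Since $\mathcal Q$ is compact and convex, the minimax theorem shows that the total variation distance from a distribution $P$ to $\mathcal Q$ is $\max_f(L(f)-P\cdot f)$. The loss is therefore the greatest distance from a distribution admitted by $\ell$ to the true projection. It is zero exactly when the converse of Chrisman's first theorem holds for $\ell$.

## 4 Projection

The rule has two cases. When $r\le n$, it uses the disjunctive rule of [Smets, 1993], with one factor for each context:

$$Bel^*(A)=\sum_B m(B)\prod_{i\in I(B)}Bel_i(A). \qquad (8)$$

This formula has no useful guarantee in terms of $n$ alone. Consider two poststates, a vacuous prestate belief, and $r$ contexts whose success probabilities lie between $.9$ and $.95$. The exact lower probability of success is at least $.9$, but (8) gives at most $.95^r$.

When $r>n$ we use a different construction. Consider the polytope

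$$V=\{y\in\mathbb R^\Omega: y\ge0,\ U(y)\le1\},$$

where vectors are compared coordinatewise. It contains the unit cube, and it is bounded because every poststate has positive probability under some member of $\mathcal Q$. It is also *down-closed*: if $0\le x\le y\in V$, then $x\in V$. For $z\ge0$, define

$$h(z)=\frac{\mathrm{vol}\{y\in V:y\ge z\}}{\mathrm{vol}\,V}.$$

The projection is

$$Bel^*(A)=h(1_{\Omega\setminus A}). \qquad (9)$$

In other words, draw $Y$ uniformly from $V$ and take $R=\{a:Y_a<1\}$ as the focal element. The mass of a set is the fraction of $V$ that produces it, so no mass can be negative. The next lemma contains the geometry needed to analyze this rule.

**Lemma 2** *Let $Y$ be uniform on $V$ and let $R=\{a:Y_a<1\}$. For every $z\in[0,1]^\Omega$:*

1. $h(z)\ge(1-U(z))^n$
2. $h(z)\le1-U(z)$
3. $\mathbb E\prod_{a\in R}(1-z_a)\ge h(z)$

**Proof:** Put $u=U(z)\in[0,1]$. Since $U$ is subadditive and positively homogeneous, $z+(1-u)V$ lies in $\{y\in V:y\ge z\}$. Comparing volumes proves part 1.

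Part 2 is trivial for $z=0$, so assume $z\ne0$, which gives $u>0$. For $t\ge0$ let

$$H(t)=\mathrm{vol}\{y\in V:y\ge tz\}=\int_{x\ge0}1_V(x+tz)\,dx.$$

For each $\varepsilon>0$,

$$H(t)-H(t+\varepsilon)=\int_{x\ge0,\ x\not\ge\varepsilon z}1_V(x+tz)\,dx.$$

The region of integration does not depend on $t$, and the integrand is nonincreasing in $t$ because $V$ is down-closed. Hence $H$ is midpoint convex. It is continuous because $V$ is bounded, and so it is convex.

Choose $Q\in\mathcal Q$ with $Q\cdot z=u$. Any $y\in V$ with $y\ge z/u$ satisfies $1\le Q\cdot y\le U(y)\le1$. All such points lie in one hyperplane, so $H(1/u)=0$. Convexity now gives

$$H(1)\le(1-u)H(0)+uH(1/u)=(1-u)\,\mathrm{vol}\,V,$$

which is part 2.

Part 3 asserts that

$$\int_V\prod_a\big(1-z_a1[y_a<1]\big)\,dy\ \ge\ \int_V\prod_a1[y_a\ge z_a]\,dy.$$

Replace the factors on the left by those on the right, one coordinate at a time. When all coordinates except $y_a$ are fixed, the other factors are nonnegative constants, and the section of $V$ is empty or an interval $[0,c]$. On that interval,

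$$\int_0^c\big(1-z_a1[t<1]\big)\,dt=c-z_a\min(c,1)\ \ge\ \max(c-z_a,0)=\int_0^c1[t\ge z_a]\,dt.$$

No replacement increases the integral, which proves part 3. □

**Theorem 1** *For any projection problem, define $Bel^*$ by (8) if $r\le n$ and by (9) otherwise, and let $d=\min(r,n)$. Then $Bel^*$ is a sound belief function, and for every payoff $f:\Omega\to[0,1]$,*

$$L(f)^d\le Bel^*(f)\le L(f).$$

**Proof:** Suppose $r\le n$. Draw $B$ according to $m$, draw sets $R_i$ according to $m_i$, all independently, and let $R=\bigcup_{i\in I(B)}R_i$. This set is nonempty and (8) equals $\Pr[R\subseteq A]$, so $Bel^*$ is a belief function. The variables $Z_i=\min_{R_i}f$ are independent, lie in $[0,1]$, and have means $Bel_i(f)$. For fixed $B$, with $i$ ranging over $I(B)$,

$$\big(\min_i Bel_i(f)\big)^r\le\mathbb E\prod_iZ_i\le\mathbb E\min_iZ_i\le\min_iBel_i(f).$$

Average over $B$, use (4) and (5), and apply Jensen's inequality on the left. This gives both bounds, and the upper bound implies soundness.

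Now suppose $r>n$, and let $R=\{a:Y_a<1\}$. Then (9) equals $\Pr[R\subseteq A]$. Lemma 2(2) gives

$$Bel^*(A)\le1-U(1_{\Omega\setminus A})=L(A).$$

Taking $A=\emptyset$ shows that $R$ is nonempty with probability one. Thus $Bel^*$ is a sound belief function, and $Bel^*(f)\le L(f)$. Finally, by (4) and parts 3 and 1 of Lemma 2,

$$Bel^*(f)=\mathbb E\min_{a\in R}f(a)\ge\mathbb E\prod_{a\in R}f(a)\ge h(1-f)\ge\big(1-U(1-f)\big)^n=L(f)^n.$$

□

The theorem supplies a quantitative converse to Chrisman's first theorem. Every distribution consistent with $Bel^*$ is within total variation distance

$$\lambda(d)=\max_{0\le x\le1}(x-x^d)$$

of one that can arise. Here $\lambda(1)=0$, and $\lambda(d)=(1-1/d)\,d^{-1/(d-1)}$ for $d\ge2$. A Bayesian prestate belief has spread 1, so the rule is then exact. In particular, it extends Bayesian projection. For the two chutes the bound is $\lambda(2)=1/4$, which Section 2 showed to be unavoidable.

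The analysis of (9) made no use of the way in which $\mathcal Q$ was generated. It therefore also proves a general statement about outer approximation.

**Corollary 1** *Let $\mathcal Q$ be any nonempty compact set of distributions on $n$ states, with lower expectation $L$. There is a belief function with $L(f)^n\le Bel(f)\le L(f)$ for all payoffs $f$.*

For example, (9) can be applied once to the exact projection of an entire plan, and the exponent is then independent of the plan's length. No claim is made that the volumes are cheap to compute. Placing a shrunken translate inside a convex body, as in Lemma 2(1), is a standard device of convex geometry, but I have not seen the belief function (9) before.

## 5 Limits of Projection

It remains to ask whether another rule could guarantee much more. One family of problems provides all of our lower bounds on the loss.

For integers $M,q\ge1$ and $k\ge2$, the problem $W(M,q,k)$ has $M$ disjoint groups of $q+k-1$ bins. For every set $S$ of $q+1$ bins within one group, there is a chute that feeds the bins of $S$ uniformly. Each chute is a prestate with its own context, and the prestate belief is vacuous. The example of Section 2 is $W(2,1,2)$. The following lemma is proved in the Appendix.

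**Lemma 3** *Let $\ell$ be a sound $k$-monotone capacity for $W(M,q,k)$, and let $1\le j\le q$ be an integer. There is an event $A$ with*

$$L(A)=1-\frac j{q+1},\qquad \ell(A)\le\prod_{i=1}^{k-1}\Big(1-\frac j{q+i}\Big)^M.$$

Worst-case losses turn out to be close to 1 on large frames, so we measure what is left. Define the *retention*

$$\rho_k(n)=1-\sup\ \inf_\ell\ \mathrm{loss}(\ell).$$

The supremum is over problems with at most $n$ poststates, and the infimum is over their sound $k$-monotone capacities. Retention is nonincreasing in $k$, and $\rho_\infty$ refers to belief functions.

**Theorem 2**

1. *Let $r\ge1$, $n\ge2$ and $s=\min(r,\lfloor n/2\rfloor)$. There is a problem with spread at most $r$ and at most $n$ poststates on which every sound 2-monotone capacity has an event with $L(A)=1/2$ and $\ell(A)\le L(A)^s$.*
2. *Over problems of spread at most $r$, with any finite number of poststates, the supremum of the least achievable loss is exactly $\lambda(r)$. This holds both for sound belief functions and for sound 2-monotone capacities.*
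3. *As $n\to\infty$,*

$$(1-o(1))\frac{\ln n}n\le\rho_\infty(n)\le(e+o(1))\frac{\ln n}n.$$

*The rule of Theorem 1 achieves the worst-case loss in part 2 and the lower bound in part 3.*

**Proof:** The problem $W(M,q,2)$ has spread $M$ and $M(q+1)$ poststates. With $x=1-j/(q+1)$, Lemma 3 gives an event with $L(A)=x$ and $\ell(A)\le x^M$. Taking $M=s$ and $q=j=1$ proves part 1.

For part 2 take $M=r$. By (3), $\ell(1_A)=\ell(A)$, so the loss is at least $x-x^r$. Every rational $x\in(0,1)$ occurs for some $j$ and $q$, and so the supremum is at least $\lambda(r)$. Theorem 1 gives the reverse inequality.

Theorem 1 also gives $\rho_\infty(n)\ge1-\lambda(n)=(1+o(1))\ln n/n$. For the upper bound, let $p,q$ be integers with $2\le p\le k$, $q\ge1$ and $q+p-1\le n$. A $k$-monotone capacity is $p$-monotone, so Lemma 3 applies to $W(M,q,p)$ with $M=\lfloor n/(q+p-1)\rfloor$. For $j=1$ the product telescopes, and we obtain

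$$\rho_k(n)\le\frac1{q+1}+\Big(\frac q{q+p-1}\Big)^{\lfloor n/(q+p-1)\rfloor}. \qquad (10)$$

Now let $k=\infty$ and fix $\varepsilon\in(0,1)$. Take $q=\lfloor(1-\varepsilon)n/(e\ln n)\rfloor$, and choose $p$ so that $q+p-1=\lceil eq\rceil$. The base in (10) is at most $1/e$, and the exponent is at least $\ln n$ for large $n$. Hence

$$\rho_\infty(n)\le\frac{e\ln n}{(1-\varepsilon)n}+\frac1n.$$

Since $\varepsilon$ is arbitrary, part 3 follows. □

The exponent in Theorem 1 is therefore the best possible whenever $n\ge2r$, and it is within a factor of about two otherwise. The proof of part 3 also shows how severe the restriction to belief functions can be. On some problems, every sound belief function gives belief at most $1/n$ to some event whose probability is guaranteed to be $1-O(\ln n/n)$.

The problems $W(M,q,k)$ combine two examples from the approximation of set functions. [Badanidiyuru et al., 2012] use a maximum over disjoint blocks to separate fractionally subadditive functions from submodular ones. [Devanur et al., 2013] use uniform matroids and symmetrization to separate budgeted additive functions from coverage functions. Those results concern multiplicative error and allow the approximating function to be rescaled. Here the total mass must remain 1, and that constraint drives the bounds.

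## 6 Levels of Monotonicity

One way to lose less is to enlarge the representation. A $k$-monotone capacity with $k\ge2$ still permits the simple evaluation (3), and [Chrisman, 1996] itself works with 2-monotone capacities. This section measures the benefit as a function of $k$.

The construction uses an ellipsoid in place of volumes, following the use of ellipsoids for submodular functions in [Goemans et al., 2009]. John's theorem states that an origin-symmetric convex body $K\subset\mathbb R^n$ contains a unique ellipsoid $\mathcal E$ of maximum volume, which is centered at the origin and satisfies $K\subseteq\sqrt n\,\mathcal E$ (see [Ball, 1997]). Apply it to $K=\{y:U(|y|)\le1\}$. By uniqueness, $\mathcal E$ is invariant under changes of sign of the coordinates, so it has the form $\{y:\sum_aw_ay_a^2\le1\}$ with $w_a>0$. Therefore

$$U(y)^2\le\sum_aw_ay_a^2\le n\,U(y)^2\qquad\text{for all }y\ge0. \qquad (11)$$

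Write $w(T)=\sum_{a\in T}w_a$. Let $\psi_p(z)=\max(1-z,0)^p$ for $p\ge1$, and $\psi_0(z)=1[z<1]$. Define

$$\ell_k(A)=\tfrac12\,\psi_{k-1}\big(w(\Omega\setminus A)\big)+\tfrac12\,1[A=\Omega]. \qquad (12)$$

**Lemma 4** *For every finite $k\ge2$, $\ell_k$ is a sound $k$-monotone capacity, and for every payoff $f$,*

$$\ell_k(f)\ge\tfrac14\,\psi_{k-1}\big(n(1-L(f))^2\big).$$

**Proof:** Clearly $\ell_k(\Omega)=1$. For $A\ne\Omega$, put $u=U(1_{\Omega\setminus A})$. By (11), $w(\Omega\setminus A)\ge u^2$, so

$$0\le\ell_k(A)\le\tfrac12(1-u^2)\le1-u=L(A).$$

This proves soundness and $\ell_k(\emptyset)=0$.

The second term of (12) is half of the vacuous belief function, so it satisfies (2). For the first term we need

$$\sum_{E\subseteq D}(-1)^{|E|}\psi_{k-1}(z+w(E))\ge0\qquad\text{for }z\ge0,\ 1\le|D|\le k.$$

Apply the identity $\psi_p(x)-\psi_p(x+v)=p\int_0^v\psi_{p-1}(x+t)\,dt$ once for each element of $D$ except one, say $a$. The sum becomes a positive multiple of an integral of differences $\psi_{k-|D|}(x)-\psi_{k-|D|}(x+w_a)$. These are nonnegative, which proves (2), including monotonicity.

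Finally, put $g=1-f$. Use (3), then Jensen's inequality for the convex function $\psi_{k-1}$ and the density $2t$ on $[0,1]$:

$$\begin{aligned}
\ell_k(f)&=\int_0^1\ell_k(\{g\le t\})\,dt\\
&\ge\tfrac14\int_0^1\psi_{k-1}\big(w(\{g>t\})\big)\,2t\,dt\\
&\ge\tfrac14\,\psi_{k-1}\Big(\sum_aw_a\,g(a)^2\Big).
\end{aligned}$$

By (11), the last argument is at most $nU(g)^2=n(1-L(f))^2$. □

**Theorem 3** *For all sufficiently large $n$ and all $2\le k\le\infty$, with $\kappa=\min(k,\lfloor n/\ln n\rfloor)$,*

$$\frac13\sqrt{\frac{\min(\kappa,\ln n)}{\kappa n}}\ \le\ \rho_k(n)\ \le\ 9\sqrt{\frac{\ln n}{\kappa n}}.$$

*If $n\to\infty$ with $k/\ln n\to\infty$ and $k\ln n/n\to0$, then*

$$\rho_k(n)=(1+o(1))\sqrt{\frac{\ln(kn)}{2kn}}.$$

**Proof:** We first observe that, for finite $k$ and $\delta>0$,

$$\tfrac14\psi_{k-1}(n\delta^2)\ge\delta\quad\text{implies}\quad\rho_k(n)\ge\delta. \qquad (13)$$

Indeed, for each payoff either $1-L(f)\ge\delta$, or Lemma 4 gives $\ell_k(f)\ge\delta$. In both cases $L(f)-\ell_k(f)\le1-\delta$.

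For the general lower bound, suppose first that $\kappa=k$, and let $\delta$ be the claimed bound. Then $z=n\delta^2$ satisfies $z\le1/9$ and $kz\le(\ln n)/9$. Hence $\psi_{k-1}(z)\ge e^{-2kz}\ge n^{-2/9}$, which exceeds $4\delta$ for large $n$, and (13) applies. If $\kappa<k$, the claimed bound is $(\frac13+o(1))\ln n/n$. It then follows from $\rho_k\ge\rho_\infty$ and Theorem 2(3).

For the general upper bound, use (10) with

$$q=\Big\lfloor\tfrac18\sqrt{\kappa n/\ln n}\Big\rfloor,\qquad p=\min(\kappa,q+1).$$

For large $n$ we have $1\le q\le n/(8\ln n)$ and $q+p-1\le2q\le n$. The base in (10) is at most $\exp(-(p-1)/(2q))$, and the exponent is at least $n/(4q)$. The second term is therefore at most $\exp(-n(p-1)/(8q^2))$. If $p=\kappa$, then $p-1\ge\kappa/2$ and the term is at most $n^{-4}$. If $p=q+1$, it is at most $\exp(-n/(8q))\le1/n$. Thus

$$\rho_k(n)\le8\sqrt{\frac{\ln n}{\kappa n}}+\frac1n\le9\sqrt{\frac{\ln n}{\kappa n}}.$$

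For the asymptotic formula, put $\eta=\sqrt{\ln(kn)/(2kn)}=(kn)^{-1/2+o(1)}$ and fix $\varepsilon\in(0,1)$. With $\delta=(1-\varepsilon)\eta$, the hypotheses give $n\delta^2\to0$. Hence

$$\psi_{k-1}(n\delta^2)=\exp\big(-(1+o(1))kn\delta^2\big)=(kn)^{-(1-\varepsilon)^2/2+o(1)}.$$

This eventually exceeds $4\delta$, so (13) gives $\rho_k(n)\ge(1-\varepsilon)\eta$.

In the other direction, use (10) with $p=k$ and $q=\lfloor(1-\varepsilon)/\eta\rfloor$. The hypotheses give $k\to\infty$, $k/q\to0$ and $q/n\to0$. The second term of (10) is then

$$\exp\big(-(1+o(1))kn/q^2\big)=(kn)^{-1/(2(1-\varepsilon)^2)+o(1)}=o(\eta),$$

and the first is at most $\eta/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. □

For $k\ge\ln n$, the theorem determines the retention up to an absolute constant. It falls like $1/\sqrt k$ until $k$ reaches about $n/\ln n$, where it meets the order for belief functions. Even at $k=2$ the retention is only $n^{-1/2+o(1)}$, so the worst-case loss tends to 1 at every level of the hierarchy.

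## 7 Conclusion

An action can be projected soundly without leaving the class of belief functions, while keeping at least the $\min(r,n)$-th power of the lower expectation of every payoff in $[0,1]$. The resulting worst-case loss is exactly optimal in terms of the spread. In terms of the number of poststates, the retention is asymptotically within a factor $e$ of optimal. The lower bounds come from the representation itself, so no better algorithm can avoid them.

Some gaps remain. The leading constant for $\rho_\infty(n)$ is located only between 1 and $e$, and the best exponent for $n<2r$ is known only within a factor of about two. For $k<\ln n$, the bounds of Theorem 3 differ by a factor of order $\sqrt{(\ln n)/k}$. It would also be useful to know whether the guarantee of the volume rule can be obtained with a belief function that is cheap to store and evaluate.

## Appendix: Proof of Lemma 3

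The proof uses a discrete form of the representation of multiply monotone functions by truncated powers ([Williamson, 1956]), which also motivates (12).

**Proof:** Let $\sigma(T)=\ell(\Omega\setminus T)$, so that $\sigma\ge0$ and $\sigma(\emptyset)=1$. If $T$ contains more than $q$ bins of one group, then some chute feeds only bins of $T$, and soundness gives $\sigma(T)=0$. Put

$$\theta=\prod_{i=1}^{k-1}\Big(1-\frac j{q+i}\Big).$$

Fix a group $G$ and a set $T_0$ disjoint from it. We claim that some $T\subseteq G$ with $|T|=j$ satisfies $\sigma(T_0\cup T)\le\theta\,\sigma(T_0)$.

For $0\le t\le|G|$, let $g(t)$ be the average of $\sigma(T_0\cup T)$ over the $t$-element subsets $T$ of $G$. Set $g(t)=0$ for $t>|G|$. Then $g(t)=0$ for all $t>q$. Define

$$c(t)=\sum_{i=0}^k(-1)^i\binom ki g(t+i).$$

If $t\le q-1$, then $t+k\le|G|$, and $c(t)$ is the average of

$$\sum_{E\subseteq D}(-1)^{|E|}\sigma(T_0\cup T\cup E)$$

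over disjoint $T,D\subseteq G$ with $|T|=t$ and $|D|=k$. It is nonnegative by (2). Also $c(q)=g(q)\ge0$, and $c(t)=0$ for $t>q$.

On finitely supported sequences, taking tail sums inverts the difference $g(t)-g(t+1)$. Doing so $k$ times gives

$$g(t)=\sum_{s=t}^q\binom{s-t+k-1}{k-1}c(s).$$

For $j\le s\le q$, the ratio of the coefficient of $c(s)$ in $g(j)$ to its coefficient in $g(0)$ is

$$\prod_{i=1}^{k-1}\frac{s-j+i}{s+i}\le\theta.$$

The terms with $s<j$ occur only in $g(0)$ and are nonnegative. Hence $g(j)\le\theta g(0)=\theta\sigma(T_0)$. Since $g(j)$ is an average over the $j$-element subsets of $G$, the claim follows.

Starting from $T_0=\emptyset$, apply the claim to each of the $M$ groups in turn. This produces a set $T^*$ that has exactly $j$ bins in every group and satisfies $\sigma(T^*)\le\theta^M$. The largest probability that any chute gives to $T^*$ is $j/(q+1)$. Therefore $A=\Omega\setminus T^*$ has $L(A)=1-j/(q+1)$ and $\ell(A)\le\theta^M$. □
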